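# One Perturbation for All Objectives: Prescribing the Selected Local Minimum in Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper determines which local minima can be selected by perturbing a projected gradient flow with a signal that depends only on time. Consider a compact, connected, smooth feasible set and a rule that assigns a strict local minimizer to each objective in a class of problems that do not decouple. We prove that a single signal implements the rule for the entire class if and only if the rule is a pointwise limit of continuous maps. Implementation means that, for every objective and almost every initial point, the trajectory converges to the assigned minimizer outside a set of times of density zero. In particular, one deterministic signal finds the global minimum of every generic objective, a second finds the flattest minimum, and a third finds the minimum with the largest region of attraction whenever it is unique. The constraints are essential: we show that the last two signals cannot exist in unconstrained optimization.**

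## I. Introduction

Perturbations are added to first-order methods in the hope that the iterates will leave undesirable local minima and remain near desirable ones. Feng, Zhang and Lavaei [1] studied this idea under equality constraints by adding a signal $w(t)$ to the constrained gradient flow of [2]. They proved that a sufficiently biased signal forces an exit from a small region of attraction, whereas a weak signal cannot dislodge a trajectory from a strongly stable equilibrium. These local results leave the design question open. Can the signal make the dynamics choose the widest minimum, or the best one, and must it be tuned to the objective?

Existing answers concern particular mechanisms. Slowly cooled Brownian noise selects global minima on compact manifolds [3], and the way it breaks ties among degenerate minima in $\mathbb{R}^n$ is determined in [4]. Truncated heavy-tailed noise eliminates narrow basins under a condition relating the truncation level to the landscape [5]. Time variation of the objective can remove spurious minima under conditions on the problem [6]. Global extremum seeking as in [7] uses feedback and stored samples. We know of no earlier characterization of the preferences that an open-loop signal can impose.

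This paper gives such a characterization for compact feasible sets. It has three consequences: (1) the signal needs no knowledge of the objective, not even a bound on its derivatives; (2) the preference can be chosen almost arbitrarily, and includes depth, flatness and basin volume; (3) this freedom is created by the constraints, since a comparison principle rules it out in $\mathbb{R}^n$. The result is an existence theorem. The signals are necessarily unbounded, and no claim of computational efficiency is made.

The closest methods come from ensemble control, where one input drives a parametrized family of systems. The use of polynomial approximation there is due to Li and Khaneja [8], and was extended to bilinear systems on semisimple Lie groups in [9]. The general nonlinear criteria of [10], [11] treat driftless systems and assume that Lie brackets have a suitable approximation property. In our problem the parameter is an arbitrary function, it enters only through a drift that cannot be run backward, and no bracket condition is assumed. We also borrow the idea of amplifying a drift by dilations, which appears in quantum control [12].

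Section II introduces the model and states the main theorem. Section III studies how perturbations act on the feasible set. Section IV shows that one short pulse can send different objectives to different targets, and Section V deduces the main theorem. Examples and obstructions are given in Section VI, followed by the conclusion in Section VII.

## II. Perturbed Dynamics and Selection Rules

Consider the problem
$$\min_{x\in\mathbb{R}^n} f(x)\quad \text{s.t.}\quad g(x)=0, \tag{1}$$
where $\nabla f$ is locally Lipschitz.

**Assumption 1.** *The map $g$ is $C^\infty$ from an open subset of $\mathbb{R}^n$ to $\mathbb{R}^m$, with $m<n$. The set $M=g^{-1}(0)$ is nonempty, compact and connected, and the Jacobian $J_g$ has full row rank on $M$.*

Write $J_g^+=J_g^T(J_gJ_g^T)^{-1}$ and $P=I-J_g^+J_g$. The model of [1], with its gain allowed to depend on time, is
$$\dot x=-P(x)\nabla f(x)-\alpha(t)J_g^+(x)g(x)+w(t). \tag{2}$$
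Its exactly feasible counterpart is
$$\dot x=P(x)\big(-\nabla f(x)+w(t)\big),\qquad x\in M. \tag{3}$$

On $M$, put $\operatorname{grad}f=P\nabla f$ and $V_f=-\operatorname{grad}f$, and let $\operatorname{vol}$ be the normalized Riemannian volume. System (3) sees only the restriction of $f$ to $M$, up to a constant. We therefore regard objectives as elements of the space $\mathcal X$ of mean-zero functions on $M$ with Lipschitz gradient, normed by $\max_M\|\operatorname{grad}f\|$.

We say that $M$ *splits* if $M=M'\times M''$ for some orthogonal decomposition of $\mathbb{R}^n$, where neither factor is a point. The factors are smooth retracts of $M$, and hence compact connected submanifolds. Fix an orthogonal decomposition
$$M=M_1\times\dots\times M_r$$
into factors of positive dimension that do not split.

An objective is *coupled* if it is not a sum of two functions depending on complementary nonempty groups of factors. If $r=1$, as happens whenever $m=1$, every objective is coupled. In general, the uncoupled objectives form a finite union $\mathcal D$ of proper closed subspaces of $\mathcal X$.

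**Definition 1.** *A selection rule on $\mathcal F\subset\mathcal X$ assigns to each $f\in\mathcal F$ a strict local minimizer $S(f)$ of $f$ on $M$. A locally integrable signal $w$ realizes $S$ if, for every $f\in\mathcal F$ and almost every initial point, the solution of (3) satisfies*
$$\lim_{T\to\infty}\frac1T\int_0^T\|x(t)-S(f)\|\,dt=0. \tag{4}$$

Since $M$ is bounded, (4) is equivalent to convergence to $S(f)$ outside a set of times of density zero.

**Definition 2.** *The rule $S$ is a limit rule if there are continuous maps $S_k:\mathcal X\to\mathbb{R}^n$ such that $S_k(f)\to S(f)$ for every $f\in\mathcal F$.*

**Theorem 1.** *Under Assumption 1, a selection rule on a set $\mathcal F$ of coupled objectives is realized by some signal if and only if it is a limit rule. In that case, a $C^\infty$ signal $w$ and a piecewise constant gain $\alpha$ can be chosen, both independent of $f$, so that for every $f\in\mathcal F$:*

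1. *(4) holds for (3), for almost every initial point in $M$;*
2. *(4) holds for (2), for almost every initial point in a neighborhood of $M$ that depends only on $g$.*

One direction is short.

**Proposition 1.** *Every realizable rule is a limit rule.*

*Proof.* Let $S_k(f)$ be the average of $x(t)$ over $t\in[0,k]$ and $x(0)\in M$. Grönwall's inequality shows that $S_k$ is continuous on $\mathcal X$. By (4) and dominated convergence, $S_k(f)\to S(f)$ on $\mathcal F$. □

**Remark 1.** *Taking an expectation in this proof covers random signals whose law does not depend on $f$. Randomness therefore realizes no additional rules on coupled objectives.*

## III. The Action of Perturbations on the Feasible Set

This section uses only that $M$ is a compact connected submanifold of dimension $d\ge1$, so it also applies to each factor.

Let $X_a(x)=P(x)a$, and write $e^{tY}$ for the flow of a vector field $Y$. The time-one maps of
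$$\dot x=P(x)u(t),\qquad u\in C_c^\infty((0,1),\mathbb{R}^n), \tag{5}$$
form a group, by concatenation and time reversal. Let $G$ be its $C^\infty$ closure in the diffeomorphism group of $M$, and set
$$\mathfrak g=\{Y:e^{tY}\in G\text{ for all }t\},\qquad \mathfrak g_x=\{Y\in\mathfrak g:Y(x)=0\}.$$
The Trotter product formula shows that $\mathfrak g$ is a closed linear space. It is $G$-invariant, so differentiating $(e^{tX})^*Y$ shows that it is a Lie algebra. It contains every $X_a$. Since the factors can be driven independently, $G$ contains the product of their groups $G_i$, and $\mathfrak g$ contains their algebras $\mathfrak g^{(i)}$.

Let $A_\xi$, $\mathrm{II}$ and $R$ denote the shape operator, second fundamental form and curvature of $M$. Differentiating $a=X_a+a^\perp$ gives
$$\nabla_vX_a=A_{a^\perp}v,\qquad \nabla_v^\perp a^\perp=-\mathrm{II}(v,X_a). \tag{6}$$

Curves $\gamma:[0,1]\to M$ will be smooth and stationary near their endpoints. The control $u=\dot\gamma$ defines a map $\phi_\gamma\in G$ carrying $\gamma(0)$ to $\gamma(1)$, so $G$ is transitive. Because $\dot\gamma^\perp=0$, equation (6) shows that the differential of $\phi_\gamma$ at $\gamma(0)$ is the parallel transport $\tau_\gamma$. This observation is familiar from gradient Brownian flows [13].

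Let $\mathfrak k_p$ be the matrix Lie algebra generated by the operators $\tau_\gamma^{-1}A\tau_\gamma$, where $\gamma(0)=p$ and $A$ is a shape operator or a curvature operator $R(u,v)$ at $\gamma(1)$. It is closed under transposition. By the Ambrose–Singer theorem [14], the transported curvature operators span the holonomy algebra, which therefore lies in $\mathfrak k_p$.

**Lemma 1.** *Every element of $\mathfrak k_p$ equals $DY(p)$ for some $Y\in\mathfrak g_p$. If $M$ does not split, then $\mathfrak k_p$ acts irreducibly on $T_pM$ and contains $I$.*

*Proof.* If $a$ is normal at $q$, then $X_a(q)=0$ and $DX_a(q)=A_a$. If $u,v\in T_qM$, then $[X_u,X_v]=A_{v^\perp}X_u-A_{u^\perp}X_v$ vanishes at $q$. By (6) and the Gauss equation, its derivative there is
$$e\mapsto A_{\mathrm{II}(e,u)}v-A_{\mathrm{II}(e,v)}u=-R(u,v)e.$$
Pulling back by $\phi_\gamma$ and taking brackets proves the first assertion.

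For irreducibility we follow Moore [15]. A proper nonzero invariant subspace and its orthogonal complement extend to parallel distributions on the universal cover $\tilde M$, preserved by all shape operators. By de Rham's theorem [14], they are tangent to the factors of a Riemannian product decomposition of $\tilde M$. The mixed second derivatives of the covering map $\iota:\tilde M\to\mathbb{R}^n$ then have zero tangential and normal parts. Hence $\iota(x_1,x_2)=\iota_1(x_1)+\iota_2(x_2)$, where the ranges of $d\iota_1$ and $d\iota_2$ are orthogonal at all pairs of points. Thus $M$ splits.

Finally, let $Z$ be the projection of $I$ onto $\mathfrak k_p$ in the Frobenius inner product. It is symmetric, and for $A,B\in\mathfrak k_p$,
$$\langle[A,Z],B\rangle=\langle Z,[A^T,B]\rangle=\operatorname{tr}[A^T,B]=0.$$
So $Z$ commutes with $\mathfrak k_p$ and is scalar by irreducibility. It is nonzero, because $M$ has a definite shape operator at a point farthest from the origin. □

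**Lemma 2.** *Suppose that $M$ does not split. Each $p\in M$ has an open neighborhood $B$ and a diffeomorphism $z$ from $B$ onto $T_pM$, with $z(p)=0$ and $dz(p)=I$, such that:*

1. *some $E\in\mathfrak g$ has basin of attraction $B$ at $p$, and its flow on $B$ is $z\mapsto e^{-t}z$;*
2. *some $X_a$ is not an affine vector field in the coordinate $z$.*

*Proof.* Choose $E\in\mathfrak g_p$ with $DE(p)=-I$. Sternberg's theorem [16] says that a smooth vector field is smoothly linearizable near a sink whose eigenvalues have no resonances. This applies because all eigenvalues equal $-1$. The formula $z(x)=e^tz(e^{tE}x)$, for large $t$, extends the linearizing chart to a diffeomorphism from the basin onto $T_pM$.

Suppose that every $X_a$ is affine. A unit-speed curve $c$ satisfies $\dot c=X_{\dot c}(c)$, so $\|\frac{d}{dt}z(c)\|\le C(1+\|z(c)\|)$ while it lies in $B$. No curve of finite length can then leave $B$. This gives $M=B\cong\mathbb{R}^d$, contrary to compactness. □

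**Remark 2.** *On the unit circle one can take $z=\tan(\theta/2)$. The two control fields become $-z$ and $(1-z^2)/2$. In Section IV, the first kind of field magnifies the effect of the objective, and the second performs multiplication.*

The next lemma allows a perturbation to erase the initial condition. Its division into finite and infinite type comes from the theory of transitive Lie algebras [17].

**Lemma 3.** *Let $U\subset M$ be nonempty and open. Every finite set is mapped into $U$ by some element of $G$. For every $\epsilon>0$, the same is true of some compact set $\Omega$ with $\operatorname{vol}(\Omega)>1-\epsilon$.*

*Proof.* Both statements pass to products, so assume that $M$ does not split.

*Step 1: the map $x\mapsto\mathfrak g_x$ is injective.* An equality $\mathfrak g_x=\mathfrak g_y$ persists along (5). Since $X_a\in\mathfrak g_x$ exactly when $a\perp T_xM$, we obtain $P(x(t))=P(y(t))$. Hence $y(t)-x(t)$ equals the constant $c=y-x$. As $x(t)$ can be steered anywhere, $M+c\subset M$, and compactness gives $c=0$.

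We next show that the $G$-orbit of every pair $(x,y)$ has a diagonal point in its closure. Let $\Gamma_k$ be the space of degree-$k$ Taylor terms at $x$ of those fields in $\mathfrak g$ whose lower-order terms vanish. Its elements are homogeneous polynomial fields on $T_xM$. Taking brackets gives $\partial_v\Gamma_k\subset\Gamma_{k-1}$ for every $v\in T_xM$. By transitivity, $\dim\Gamma_k$ does not depend on $x$.

*Step 2: the case where some $\Gamma_k$ vanishes.* All later ones then vanish as well. The fields with zero Taylor series at $x$ therefore form a closed ideal $\mathfrak j$ of finite codimension. For $Y\in\mathfrak j$ and $X\in\mathfrak g$, the class of $(e^{tX})^*Y$ in $\mathfrak g/\mathfrak j$ solves a linear differential equation with zero initial value. Thus $\mathfrak j$ is invariant under these flows. Their compositions act transitively, so $\mathfrak j=0$ and $\dim\mathfrak g<\infty$.

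Use Lemma 2 at $x$. A finite-dimensional space of Taylor series that is invariant under dilations is spanned by homogeneous terms. Consequently $\mathfrak g=\mathfrak a\oplus\mathfrak g_x$, where $(e^{tE})_*$ acts as $e^{-t}$ on $\mathfrak a$, and acts diagonally on $\mathfrak g_x$ with eigenvalues $e^{(k-1)t}$, $k\ge1$.

If $\mathfrak g_q\cap\mathfrak a=0$, then $\mathfrak g_q$ is a graph over $\mathfrak g_x$, and
$$\mathfrak g_{e^{tE}q}=(e^{tE})_*\mathfrak g_q\to\mathfrak g_x.$$
By Step 1, $q\mapsto\mathfrak g_q$ is a continuous injection of a compact space into a Grassmannian. It follows that $e^{tE}q\to x$.

Choose $Y_1,\dots,Y_l\in\mathfrak g$ so that $\phi_s=e^{s_1Y_1}\cdots e^{s_lY_l}$ sends $y$ to $x$ for some $s\in\mathbb{R}^l$. Each of the conditions
$$(\phi_s)_*\mathfrak g_x\cap\mathfrak a=0,\qquad(\phi_s)_*\mathfrak g_y\cap\mathfrak a=0$$
is the nonvanishing of a determinant that is analytic in $s$ and not identically zero. Both therefore hold for some $s$. Then $e^{tE}\phi_s$ sends both points toward $x$.

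*Step 3: the case where no $\Gamma_k$ vanishes.* Identify $T_xM$ with $\mathbb{R}^d$. We claim that there are nonzero $\zeta,u\in\mathbb{C}^d$ with
$$(\zeta\cdot z)^ku\in\Gamma_k\otimes\mathbb{C}\quad\text{for all }k. \tag{7}$$
Let $N$ be the space of polynomial vectors $b$ such that $\sum_j(b_j(\partial)Z_j)(0)=0$ for all $Z\in\bigoplus_k\Gamma_k$. It is a graded module over the complex polynomials.

Suppose that the values $b(\zeta)$, $b\in N$, span $\mathbb{C}^d$ for every $\zeta\ne0$. Then the determinants with columns in $N$ have no common nonzero root. By the Nullstellensatz and Cramer's rule, $N$ contains all homogeneous vectors of high degree, so some $\Gamma_k$ vanishes. This contradiction gives nonzero $\zeta,u$ with $b(\zeta)\cdot u=0$ for all $b\in N$, which is (7) by duality.

Now let $y\ne x$ and $W=\{Y(x):Y\in\mathfrak g_y\}$. Since $\mathfrak g_x$ and $\mathfrak g_y$ are distinct subspaces of codimension $d$, there is a nonzero $v\in W$. Define $\Gamma_k'\subset\Gamma_k$ using $\mathfrak g_y$ in place of $\mathfrak g$. Comparing dimensions of jet spaces gives $\sum_k\dim(\Gamma_k/\Gamma_k')\le d$, so we may fix $k$ with $\Gamma_k'=\Gamma_k$. Taking brackets inside $\mathfrak g_y$ shows that
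$$Z(v)=\partial_v^kZ/k!\in W\quad\text{for all }Z\in\Gamma_k.$$

By Lemma 1, $\Gamma_k$ is invariant under the connected matrix group $H$ generated by $\exp\mathfrak k_x$. For $\xi\perp W$, equation (7) therefore yields
$$(\zeta\cdot h^{-1}v)^k\,(\xi\cdot hu)=0\quad\text{for all }h\in H.$$
Both factors are analytic on $H$, and the first is not identically zero by irreducibility. So the second vanishes identically, and irreducibility gives $\xi=0$.

Thus $W=T_xM$, and the vectors $(Y(x),Y(y))$, $Y\in\mathfrak g$, span $T_xM\times T_yM$. Every off-diagonal orbit is therefore open. Such an orbit has a boundary point because $M\times M$ is connected. That point cannot belong to an open orbit, so it lies on the diagonal.

*Step 4: finite sets and large sets.* In the orbit closure of a finite tuple, choose a tuple with the fewest distinct entries. If two entries differed, merging them and passing to a convergent subsequence would reduce that number. So the tuple is constant, and transitivity proves the first statement.

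For almost every $a$, the function $\langle a,\cdot\rangle$ is Morse on $M$. Every trajectory of its gradient $X_a$ converges to one of finitely many critical points. Choose $\psi\in G$ mapping all of them into $U$. Then $\operatorname{vol}\{x:\psi(e^{tX_a}x)\in U\}\to1$, and inner regularity supplies $\Omega$. □

## IV. Sorting Objectives with a Single Pulse

A *pulse* of duration $T$ is a signal $w\in C_c^\infty((0,T),\mathbb{R}^n)$. Let $\Phi_f^w$ be the corresponding time-$T$ map of (3). Fix a compact set $K\subset\mathcal X$ of coupled objectives.

**Definition 3.** *Let $U\subset M$ be open. A continuous family $(f,x)\mapsto\Psi_f(x)$ from $K\times U$ to $M$ is attainable in time $T\geq 0$ if, for every compact $Q\subset U$ and $\epsilon>0$, some pulse of duration less than $T+\epsilon$ satisfies*
$$\|\Phi_f^w(x)-\Psi_f(x)\|<\epsilon\quad\text{on }K\times Q.$$
*It is attainable if this holds with $T=0$.*

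These families can be composed, and their times add. To see this, first approximate the outer family on a compact neighborhood of the range of the inner one, and then use uniform continuity. Also, a locally uniform limit of families whose times tend to zero is attainable.

The family $e^{sV_f}$ is attainable in time $s$, using $w=0$. Every element of $G$ is attainable, because the signal $u(t/T)/T$ turns (3), after rescaling time, into $\dot x=Pu+TV_f$.

Choose a point $p_i$ and a chart from Lemma 2 on each factor. Identify their product $B$ with $\mathbb E=\bigoplus_i\mathbb E_i$, where $\mathbb E_i=T_{p_i}M_i$. For $F\in C(K,\mathbb E)$, define the objective-dependent translation
$$\Theta_f^F(z)=z+F(f).$$
We will prove that all such translations are attainable. Set
$$\mathcal C_i=\{F\in C(K,\mathbb E_i):\Theta^{sF}\text{ is attainable for all }s\ge0\},\qquad \mathcal L_i=\mathcal C_i\cap(-\mathcal C_i).$$
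Then $\mathcal C_i$ is a closed convex cone and $\mathcal L_i$ is a closed subspace.

**Lemma 4.** *Let $F\in\bigoplus_j\mathcal L_j$ and $\phi\in G$. Let $Y_f$ be either $V_f$ or a fixed element of $\mathfrak g$, and write $Z_f=\phi^*Y_f$ in the coordinate $z$. Then the $i$-th block $f\mapsto Z_f(F(f))_i$ belongs to $\mathcal C_i$.*

*Proof.* Let $\delta_\lambda\in G$ scale block $i$ by $\lambda^2$ and the other blocks by $\lambda$. For $s\ge0$, consider
$$\delta_\lambda^{-1}\circ\Theta^{-F}\circ\phi^{-1}\circ e^{s\lambda^2Y_f}\circ\phi\circ\Theta^F\circ\delta_\lambda. \tag{8}$$
On any bounded open subset of $\mathbb E$, this family is defined for small $\lambda$ and is attainable in time $s\lambda^2$. Uniformly for $f\in K$ and bounded $z$,
$$e^{s\lambda^2Z_f}(F(f)+\delta_\lambda z)=F(f)+\delta_\lambda z+s\lambda^2Z_f(F(f))+o(\lambda^2).$$
As $\lambda\to0$, (8) therefore converges to the translation of block $i$ by $sZ_f(F(f))_i$. □

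Taking $F=0$ and $Y=\pm X_a$ shows that $\mathcal L_i$ contains the constants. More generally, $Y\circ F\in\mathcal L_i$ whenever $F\in\mathcal L_i$ and $Y\in\mathfrak g^{(i)}$. Differentiating $Y(z_0+tF)$ in $t$ gives
$$DY(z_0)F\in\mathcal L_i,\qquad D^2Y(z_0)[F,F]\in\mathcal L_i. \tag{9}$$
By Lemma 1, $\mathcal L_i$ is thus invariant under the associative algebra $\mathcal A_i$ generated by $\mathfrak k_{p_i}$. This algebra is irreducible, contains $I$, and is closed under transposition.

A *probe* for factor $i$ is a map $y:K\to\prod_{j\ne i}M_j$ with components $y_j(f)=\psi_j(F_j(f))$, where $\psi_j\in G_j$ and $F_j\in\mathcal L_j$. All constant maps are probes. When $r=1$, probes can be omitted from what follows.

The next lemma overcomes the irreversibility of the drift.

**Lemma 5.** *For every probe $y$, every $q\in M_i$ and every linear map $L:T_qM_i\to\mathbb E_i$, the function $f\mapsto L\operatorname{grad}_if(q,y(f))$ belongs to $\mathcal L_i$.*

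*Proof.* For a curve $\gamma$ in $M_i$ from $p_i$ to $q$, put
$$F_\gamma(f)=\tau_\gamma^{-1}\operatorname{grad}_if(q,y(f)).$$
Apply Lemma 4 with $\phi_\gamma$ on factor $i$, the maps $\psi_j$ on the other factors, and $F_i=0$. It gives $-F_\gamma\in\mathcal C_i$.

Let $\Lambda$ be any continuous linear functional that is nonpositive on $\mathcal C_i$. Represent it by an $\mathbb E_i$-valued measure $\mu$ on $K$, and define the $C^1$ map
$$u:M_i\to\mathbb E_i,\qquad u(q)=\int_K f(q,y(f))\,d\mu(f).$$
For every endomorphism $A$ of $\mathbb E_i$,
$$\Lambda(AF_\gamma)=\langle du_q\tau_\gamma,A\rangle. \tag{10}$$
By the Hahn–Banach theorem, it suffices to show that $u$ is constant for every such $\Lambda$.

We know that $\operatorname{tr}(du_q\tau_\gamma)\ge0$. Preceding $\gamma$ by loops gives $\operatorname{tr}(du_q\tau_\gamma\sigma)\ge0$ for every $\sigma$ in the closure of the holonomy group. The Haar average of $\sigma$ is the orthogonal projection onto the vectors fixed by holonomy. The average of this trace is therefore
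$$\sum_j d\langle u,e_j\rangle_q(\tilde e_j),$$
where the $e_j$ form an orthonormal basis of the fixed vectors and the $\tilde e_j$ are their parallel extensions.

Parallel fields have zero divergence, so this continuous nonnegative function of $q$ has integral zero. It vanishes identically, and hence $\operatorname{tr}(du_q\tau_\gamma)=0$. Since $\Lambda$ was arbitrary, $F_\gamma\in\mathcal L_i$. Invariance under $\mathcal A_i$ and (10) now give
$$du_q\tau_\gamma\perp\mathcal A_i\quad\text{for every }\gamma. \tag{11}$$

By Schur's lemma and Frobenius' theorem, the commutant of $\mathcal A_i$ is $\mathbb{R}$, $\mathbb{C}$ or $\mathbb{H}$. Let $J_0=I,J_1,\dots,J_l$ be its standard basis. The commutant is closed under transposition and its symmetric elements are scalar. Thus $J_\nu^2=-I$ forces $J_\nu$ to be skew and orthogonal for $\nu\ge1$.

For any matrix $D$, the sum $\sum_\nu J_\nu^TDJ_\nu$ commutes with all $J_\nu$, so it lies in $\mathcal A_i$ by the double commutant theorem. If $D\perp\mathcal A_i$, the sum is also orthogonal to $\mathcal A_i$, and hence is zero.

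Each $J_\nu$ commutes with the holonomy algebra, so it extends to a parallel tensor $\tilde J_\nu$ on the universal cover. There, (11) implies
$$du+\sum_{\nu\ge1}J_\nu^T\,du\circ\tilde J_\nu=0.$$
For a parallel skew tensor $\tilde J$ and a smooth function $v$, the form $dv\circ\tilde J$ has zero divergence because the Hessian is symmetric. By approximation, this holds weakly for $v\in C^1$. Taking divergences gives $\Delta u=0$ weakly. Since $M_i$ is compact and connected, $u$ is constant. □

**Lemma 6.** *For every $i$, one has $\mathcal L_i=C(K,\mathbb E_i)$.*

*Proof.* Define
$$\mathcal R_i=\{c\in C(K):cv\in\mathcal L_i\text{ for all }v\in\mathbb E_i\}.$$
This is a closed subspace containing the constants. By Lemma 2, there are $Y\in\mathfrak g^{(i)}$ and $z_0,v\in\mathbb E_i$ with $v'=D^2Y(z_0)[v,v]\ne0$. If $c\in\mathcal R_i$, then (9) gives $c^2v'\in\mathcal L_i$. Since $\mathcal A_iv'=\mathbb E_i$, we obtain $c^2\in\mathcal R_i$. By polarization, $\mathcal R_i$ is an algebra.

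By the Stone–Weierstrass theorem, it remains to show that $\mathcal R_i$ separates points. Lemma 5 shows that it contains all components of $f\mapsto\operatorname{grad}_if(q,y(f))$. Fix distinct $f,f'\in K$, and let $\mathcal I$ be the set of indices whose algebras separate them. The two gradients differ somewhere, so constant probes show that $\mathcal I\ne\emptyset$.

Suppose that $i\notin\mathcal I$ and $j\in\mathcal I$. Take $b,b'\in\prod_{l\ne i}M_l$ differing only in entry $j$. By Lemma 3, one element of $G_j$ puts both $b_j$ and $b_j'$ in the chart. Moreover, $\mathcal R_j$ contains a function equal to $0$ at $f$ and $1$ at $f'$. There is consequently a probe with $y(f)=b$ and $y(f')=b'$. Since $\mathcal R_i$ does not separate $f$ from $f'$, this probe and the constant probe $b'$ give
$$\operatorname{grad}_if(q,b)=\operatorname{grad}_if'(q,b')=\operatorname{grad}_if(q,b').$$
Thus $\operatorname{grad}_if$ is independent of $x_j$ for all $i\notin\mathcal I$ and $j\in\mathcal I$. Hence $f$ is the sum of a function of the factors in $\mathcal I$ and a function of the others. Since $f$ is coupled, $\mathcal I$ must contain every index. □

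**Theorem 2.** *Let $K_1,\dots,K_N$ be disjoint compact sets of coupled objectives, and let $q_1,\dots,q_N\in M$. For every $\epsilon>0$, there are a pulse $w$ of duration less than $\epsilon$ and a compact set $\Omega$ with $\operatorname{vol}(\Omega)>1-\epsilon$ such that*
$$\|\Phi_f^w(x)-q_l\|<\epsilon\quad\text{for all }l,\ f\in K_l,\ x\in\Omega.$$

*Proof.* Take $K=\bigcup_lK_l$. By Lemma 3, choose $\psi\in G$ with $\psi(q_l)\in B$ for all $l$. Define $F=z(\psi(q_l))$ on $K_l$. This function is continuous, so $\Theta^F$ is attainable by Lemma 6.

There is a neighborhood $U$ of $z=0$ that $\psi^{-1}\circ\Theta_f^F$ maps within $\epsilon/2$ of $q_l$ whenever $f\in K_l$. Lemma 3 provides $\Omega$ and $\phi\in G$ with $\phi(\Omega)\subset U$. Approximating the attainable family $\psi^{-1}\circ\Theta^F\circ\phi$ within $\epsilon/2$ on $K\times\Omega$ gives the pulse. □

## V. Attraction to the Prescribed Local Minimum

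We first relate the two models. For small $\rho>0$, the component $\mathcal N$ of $\{\|g\|\le\rho\}$ containing $M$ is compact, and $J_g$ has full rank on it. For $x\in\mathcal N$, let $\pi(x)$ be the time-one value of
$$\dot\xi=-J_g^+(\xi)g(x),\qquad \xi(0)=x.$$
Along this curve, $g(\xi(s))=(1-s)g(x)$. Thus $\pi$ is a smooth retraction onto $M$ that is constant along these curves. It satisfies $D\pi\,J_g^+g=0$ on $\mathcal N$ and $D\pi=P$ on $M$. Decrease $\rho$ so that $\pi$ is a submersion.

**Lemma 7.** *Fix $k\ge1$ and a pulse of duration $T<1$, extended by zero to $[0,1]$. For all sufficiently large constant gains $\alpha$:*

1. *$\mathcal N$ is forward invariant under (2), whatever the objective;*
2. *if the norm and Lipschitz constant of $\nabla f$ on $\mathcal N$ are at most $k$, then every solution of (2) starting in $\mathcal N$ lies within $1/k$, throughout $[T,1]$, of the solution of (3) starting at $\pi(x(0))$.*

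*Proof.* Along (2), $\dot g=-\alpha g+J_gw$. This gives invariance for large $\alpha$, together with
$$\|g(x(t))\|\le\rho e^{-\alpha t}+C/\alpha.$$
The point $y=\pi(x)$ satisfies $\|x-y\|=O(\|g(x)\|)$ and
$$\dot y=P(y)\big(-\nabla f(y)+w\big)+O(\|g(x)\|),$$
with constants independent of $\alpha$ and uniform over the stated objectives. The error has integral $O(1/\alpha)$ over $[0,1]$, so Grönwall's inequality finishes the proof. □

Theorem 2 requires gaps between the sets of objectives. We now move those gaps from one pulse to the next, so that no objective falls into them often.

*Proof of Theorem 1.* Necessity is Proposition 1. For sufficiency, let $S_k$ be as in Definition 2. Let $K^k$ consist of those $f\in\mathcal X$ whose gradient has norm and Lipschitz constant at most $k$, and whose distance from $\mathcal D$ is at least $1/k$. The last condition is void if $r=1$. These sets are compact by the Arzelà–Ascoli theorem, and every coupled objective belongs to $K^k$ for large $k$.

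*Choice of targets.* Divide time into stages $k=1,2,\dots$. Stage $k$ consists of $k$ rounds of unit length, indexed by $j=0,\dots,k-1$. Let $A_{k,j}\subset\mathbb{R}^n$ consist of the points all of whose coordinates are at distance at least $1/(3k^2)$ from $j/k^2+k^{-1}\mathbb{Z}$. It is a locally finite union of disjoint closed cubes of side less than $1/k$. Each coordinate of a point excludes at most one $j$, so every point belongs to $A_{k,j}$ for at least $k-n$ values of $j$.

The cubes $Q$ of $A_{k,j}$ determine finitely many nonempty disjoint compact sets $K^k\cap S_k^{-1}(Q)$. Assign to each a point $q_Q\in M$ nearest to the center of $Q$. If $f\in\mathcal F$ and $S_k(f)\in Q$, then
$$\|q_Q-S(f)\|\le2\|S_k(f)-S(f)\|+\sqrt n/k. \tag{12}$$

*Choice of the signal.* Suppose that $w$ and $\alpha$ have been defined up to the starting time $t_0$ of round $(k,j)$. Consider objectives in $K^k$, subject also to the bounds in Lemma 7 when using (2). Their flows up to $t_0$ are uniformly bi-Lipschitz. Hence there is $C\ge1$ such that, in either model and for every Borel set $A\subset M$, the initial points with $\pi(x(t_0))\in A$ have measure at most $C\operatorname{vol}(A)$.

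Apply Theorem 2 to the sets and targets above, with $\epsilon=1/(2Ck^3)$. Use the resulting pulse at the start of the round and set $w=0$ afterward. Choose the gain for this round by Lemma 7. This defines a smooth signal and a piecewise constant gain, neither of which depends on $f$.

*Convergence.* Fix $f\in\mathcal F$. For large $k$, the initial points for which $\pi(x(t_0))$ misses the set $\Omega$ of round $(k,j)$ have measure at most $k^{-3}$. Since $\sum_kk\cdot k^{-3}<\infty$, the Borel–Cantelli lemma shows that almost every initial point has only finitely many misses.

For such a point, (12) shows that at least $k-n$ pulses of stage $k$ end within $o(1)$ of $S(f)$. A strict local minimizer is Lyapunov stable for the gradient flow, so the solution of (3) remains within $o(1)$ for the rest of those rounds. For (2), apply this argument to the solution of (3) starting at $\pi(x(t_0))$, and use Lemma 7.

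The pulse durations tend to zero and the trajectories are bounded. The integral of $\|x(t)-S(f)\|$ over stage $k$ is therefore $o(k)$. The first $k$ stages have total length $k(k+1)/2$, which proves (4). □

## VI. Examples and Obstructions

**Corollary 1.** *Fix $M$ and one of the following criteria for the best local minimum:*

1. *the smallest objective value;*
2. *the smallest trace, determinant or largest eigenvalue of the Riemannian Hessian;*
3. *the largest volume of the region of attraction in $M$.*

*There is one smooth signal that realizes this choice for every coupled $C^2$ Morse objective whose best local minimum is unique. The same holds with any of the preferences reversed.*

*Proof.* Under a $C^2$-small change of a Morse function, its critical points persist with the same indices, and no new ones appear. Their positions, values and Hessians vary continuously.

A compact subset of a basin remains in the continued basin, so each basin volume is lower semicontinuous. These volumes sum to one, because the stable manifolds of the other critical points are null. Each volume is therefore continuous. It follows that the stated class $\mathcal F$ is $C^2$-open and that $S$ is $C^2$-continuous on it.

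Mollifying $f\circ\pi$, restricting to $M$ and subtracting the mean gives continuous linear maps $R_k:\mathcal X\to C^2(M)$, with $R_kf\to f$ in $C^2$ whenever $f\in C^2$. For a mean-zero $C^2$ function $h$, put $\chi_k(h)=\min\{1,k\operatorname{dist}_{C^2}(h,\mathcal F^c)\}$, with the complement taken among such functions. Define
$$S_k(f)=\chi_k(R_kf)\,S(R_kf),$$
with value zero when $R_kf\notin\mathcal F$. These maps are continuous because $S$ is bounded, and they converge to $S$ on $\mathcal F$. Theorem 1 applies. □

For the first two criteria, small bump functions break ties, so the class is also $C^2$-dense.

The next result shows that the feasible set is responsible for this freedom. It covers unconstrained problems and the parabola used in the experiments of [1].

**Proposition 2.** *Let the feasible set be $\mathbb{R}^n$ or a properly embedded, connected, noncompact smooth curve. Measure basins with the standard Gaussian distribution, using arclength on a curve. There are two coercive Morse objectives, each having a minimizer that is both its unique widest and its unique flattest, such that no signal selects this minimizer for both.*

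*Proof.* We construct functions $h_1,h_2$ on $\mathbb{R}$ with critical points at the following Gaussian percentiles.

| | Minima | Maxima | Basin masses |
|---|---|---|---|
| $h_1$ | 3, **45**, 90 | 5, 55 | 0.05, **0.50**, 0.45 |
| $h_2$ | 2, 40, **80** | 30, 60 | 0.30, 0.30, **0.40** |

Prescribe second derivative $2$ at the bold minima, $3$ at the other minima, and $-1$ at the maxima. The required sign patterns satisfy $\{h_1'\ge0\}\subset\{h_2'>0\}$. A partition of unity therefore gives smooth derivatives with these data, with linear growth at infinity, and with $h_1'<h_2'$ everywhere.

On a curve, use $h_i$ as a function of arclength $s$. On $\mathbb{R}^n$, use $h_i(x_1)+\frac12\sum_{j>1}x_j^2$ and put $s=x_1$. In either case (3) gives
$$\dot s_i=-h_i'(s_i)+b(s_i,t),$$
with the same function $b$ for both objectives. Scalar comparison yields $s_1(t)\ge s_2(t)$ from every common initial point. The prescribed limits are in the opposite order, contradicting (4). □

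Three other features of Theorem 1 are also unavoidable.

**Proposition 3.** *Under Assumption 1:*

1. *If $r\ge2$, some limit rule on uncoupled objectives is not realizable.*
2. *No bounded signal realizes any rule of Corollary 1.*
3. *Suppose that $w$ realizes $S$, and that $f,f'\in\mathcal F$ have the same gradient near $S(f)$ while $S(f')\ne S(f)$. Then almost no trajectory for $f$ converges to $S(f)$ in the ordinary sense.*

*Proof.* For the first statement, take $f_1(x_1)+f_2(x_2,\dots,x_r)$ and $f_1+2f_2$, where $f_1$ has two strict local minimizers and $f_2$ has one. Every rule on these two objectives is a limit rule. Their first coordinates obey the same equation, so they cannot be sent to different minimizers of $f_1$.

For the second, multiply an objective in the class with at least two local minima by a large constant. Each minimum then has a small neighborhood that is forward invariant under the bounded signal, contradicting (4).

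For the third, choose a closed neighborhood of $S(f)$ that excludes $S(f')$ and on which the gradients agree. If the statement fails, then at some time a set of states of positive volume remains in this neighborhood forever. These states have the same future under $f'$. The flow for $f'$ is a bi-Lipschitz bijection of $M$, so it reaches them from a set of initial points of positive volume. This contradicts (4) for $f'$. □

## VII. Conclusion

On a compact connected feasible set, time-only perturbations implement exactly the limit rules on coupled objectives. A preference for deep, flat or wide minima can therefore be built into one signal before the objective is known. The mechanism relies on the constraints, which let the signal magnify the gradient at chosen points and form nonlinear functions of it. It remains open how the required amplitude grows with accuracy, which rules (2) can realize with a fixed gain, and which noncompact feasible sets admit a similar theorem.

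## References

[1] H. Feng, H. Zhang, and J. Lavaei. A dynamical system perspective for escaping sharp local minima in equality constrained optimization problems. In *IEEE Conference on Decision and Control*, 2020.

[2] J. Schropp and I. Singer. A dynamical systems approach to constrained minimization. *Numerical Functional Analysis and Optimization*, 21:537–551, 2000.

[3] R. Holley, S. Kusuoka, and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *Journal of Functional Analysis*, 83:333–347, 1989.

[4] Y. Wang and L. Zhu. Non-convex optimization in singular loss landscapes: Selection of minimizers and simulated annealing. arXiv:2612.04186, 2026.

[5] X. Wang, S. Oh, and C.-H. Rhee. Eliminating sharp minima from SGD with truncated heavy-tailed noise. In *International Conference on Learning Representations*, 2022.

[6] Y. Ding, J. Lavaei, and M. Arcak. Time-variation in online nonconvex optimization enables escaping from spurious local minima. *IEEE Transactions on Automatic Control*, 68, 2023.

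[7] S. Z. Khong, D. Nešić, C. Manzie, and Y. Tan. Multidimensional global extremum seeking via the DIRECT optimisation algorithm. *Automatica*, 49, 2013.

[8] J.-S. Li and N. Khaneja. Ensemble control of Bloch equations. *IEEE Transactions on Automatic Control*, 54:528–536, 2009.

[9] W. Zhang and J.-S. Li. Ensemble control on Lie groups. arXiv:2008.03243, 2020.

[10] A. Agrachev, Yu. Baryshnikov, and A. Sarychev. Ensemble controllability by Lie algebraic methods. arXiv:1603.07133, 2016.

[11] A. Agrachev and A. Sarychev. Control in the spaces of ensembles of points. arXiv:1907.00905, 2019.

[12] K. Beauchard and E. Pozzoli. Examples of small-time controllable Schrödinger equations. arXiv preprint, 2024.

[13] K. D. Elworthy, Y. Le Jan, and X.-M. Li. *On the Geometry of Diffusion Operators and Stochastic Flows*. Lecture Notes in Mathematics 1720, Springer, 1999.

[14] S. Kobayashi and K. Nomizu. *Foundations of Differential Geometry*, Vol. I. Interscience, 1963.

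[15] J. D. Moore. Isometric immersions of Riemannian products. *Journal of Differential Geometry*, 5:159–168, 1971.

[16] S. Sternberg. Local contractions and a theorem of Poincaré. *American Journal of Mathematics*, 79:809–824, 1957.

[17] I. M. Singer and S. Sternberg. The infinite groups of Lie and Cartan, Part I. *Journal d'Analyse Mathématique*, 15:1–114, 1965.
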